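# Ensemble Learning for AUC Maximization without a Surrogate Loss: An Exact Diversity Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared error, an ensemble beats its average member by exactly its diversity. Under the area under the ROC curve (AUC), averaging can do harm and optimizing the weights is NP-hard. We show that both difficulties disappear when the models are combined differently. We construct an ensemble, from unlabeled data, whose AUC equals the average AUC of its members plus an explicit diversity term, for every distribution. This term is nonnegative when the ROC curves are concave, and its constant is optimal. For a variant of the ensemble, the true AUC is always concave in the weights. A linear program then optimizes it over $M$ models at the minimax rate $\sqrt{\log M/n}$, using no labels if the models are calibrated. We also attain in polynomial time, asymptotically, the largest AUC that any combination rule can guarantee from the individual ROC curves. Finally, merging three runs of a learner with a strongly concave mean ROC curve reproduces its *training* AUC on new data up to $O((1+I)/n)$, where $I$ is the mutual information between its input and output.

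## 1 Introduction

The AUC is the probability that a score places a random positive instance above a random negative one. It is the usual criterion when ranking matters, and practitioners often try to raise it by combining models.

For convex losses, this practice rests on two facts. The ensemble improves on its average member by a measurable amount (Krogh & Vedelsby, 1995), and its risk is convex in the weights. Neither fact holds for the AUC of a linear stack.

The ELAM method (Anonymous) therefore minimizes a convex pairwise surrogate. Its AUC guarantee relies on Assumption 8 of that paper, which postulates that surrogate regret controls AUC regret within the stacking class. This assumption can fail: in Section 5, the population ELAM stack of two calibrated models is worse than both.

In this paper, we recover both facts for the AUC itself by using an asymmetric comparison. One instance is scored by the average of its ranks, and the other by a single base model, the *anchor*. Our contributions are as follows:

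- We prove the exact identity *ensemble AUC = average AUC + diversity*, with an optimal constant and arbitrary dependence among the models (Theorem 1). Every smooth, strictly increasing combination rule can instead fall below chance (Theorem 2).
- We maximize the true AUC of the ensemble by linear programming. Asymptotic optimality holds for exponentially many arbitrary base models, and the weights concentrate on correct models under a curvature condition (Theorem 3).
- We give a polynomial-time ensemble that is asymptotically minimax among all combination rules given the individual ROC curves (Theorem 4).
- We show that the diversity term compensates for a learner's overfitting (Theorem 5).

## 2 Preliminaries

### 2.1 Stacking Framework and AUC Maximization

Let $(x,y)$ have feature marginal $P$ and class-conditional laws $P^+,P^-$. Let $\eta(x)=\Pr(y=1\mid x)$ and $p=\Pr(y=1)$. The signed measure $\Delta=P^+-P^-$ has $P$-density $\varphi=(\eta-p)/(p(1-p))$. Below, $x$ and $x'$ are independent draws from $P$.

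A *comparison rule* is a function $T(x,x')\in[0,1]$ with $T(x,x')+T(x',x)=1$ almost surely. Its AUC is $\mathbb E\,T(x^+,x^-)$. A score defines such a rule, with the value $1/2$ on ties. Write $A=\mathrm{AUC}-1/2$. Expanding $P=pP^++(1-p)P^-$ gives
$$A(T)=\iint T(x,x')\,d\Delta(x)\,dP(x').\tag{1}$$
The largest possible value is $\frac14\mathbb E|\varphi(x)-\varphi(x')|$, attained by sorting on $\eta$.

The base models $f_1,\dots,f_M$, $M\ge2$, are scores without ties, as in the ELAM paper. The *rank* $U_m(x)=P\{x':f_m(x')<f_m(x)\}$ is uniform on $[0,1]$. Define
$$J_m(t)=\Delta(U_m>t),\qquad\text{so that}\qquad A(f_m)=\int U_m\,d\Delta=\int_0^1J_m(t)\,dt .$$
Thus $J_m$ is the true positive rate minus the false positive rate. Its graph is an affine image of the ROC curve, and it is concave exactly when the ROC curve is.

For $w$ in the probability simplex, put
$$Z_w=\sum_mw_mU_m,\qquad J_w=\sum_mw_mJ_m,\qquad D_w=\sum_mw_m\mathbb E(U_m-Z_w)^2=\frac{1-w^\top\rho w}{12},$$
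where $\rho$ is the Spearman correlation matrix of the models.

A function $J$ is *$\kappa$-concave* if $J(t)+\kappa t^2/2$ is concave. A model is *calibrated* if $\mathbb E[y\mid f_m]=f_m$.

### 2.2 Related Works

**Diversity in ensembles.** The ambiguity decomposition for squared error is due to Krogh & Vedelsby (1995). Wood et al. (2023) develop it for Bregman losses, and find that for the 0–1 loss the effect of diversity depends on the label distribution. For the AUC, the results of Balcan et al. (2008) imply that rank averaging at most doubles the average risk. Ailon & Mohri (2008) remove the factor two by using QuickSort. Neither result gives a gain from diversity, and we know of no earlier exact decomposition for the AUC.

**Ensembles from unlabeled data.** Parisi et al. (2014) and Ahsen et al. (2019) assume conditionally independent models. Balsubramani & Freund (2015) drop independence and solve a minimax problem for classification error. Theorem 4 follows their formulation.

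**Research on AUC aggregation.** LeDell et al. (2016) maximize the nonconcave empirical AUC of a linear stack. Clémençon et al. (2008) and Robbiano (2013) obtain fast rates under noise conditions on $\eta$. Provost & Fawcett (2001) realize each point of the ROC convex hull by a separate randomized classifier. Hand (2009) expresses the AUC of a model through a loss that depends on that model. Our Lemma 1 shows that such a loss, evaluated at any other predictor, still gives the AUC of an explicit rule.

## 3 Stacking Method Based on Anchored Comparisons

### 3.1 Comparison Scheme

Suppose each $x$ is assigned a set $B(x)$. To compare two instances, choose one of them, say $x$, as the *query* by a fair coin. The other instance wins if it lies in $B(x)$. This gives the rule
$$T_B(x,x')=\tfrac12\mathbb I\{x'\notin B(x)\}+\tfrac12\mathbb I\{x\in B(x')\}.\tag{2}$$
The **anchored ensemble** $T_w$ takes $B(x)=\{U_m>Z_w(x)\}$ and averages (2) over an anchor $m$ drawn from $w$.

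These comparisons need not be transitive, so we convert them to a score.

**Sort.** Toss one coin to decide whether the query is always the instance ranked higher by $f_1$, or always the one ranked lower. This gives a $\{0,1\}$-valued rule $T$ with mean $T_B$. Start with one cell containing the whole feature space. For each of $k$ fresh unlabeled points $z$, split the cell containing $z$ into a lower cell $\{T(\cdot,z)=0\}$ and an upper cell $\{T(\cdot,z)=1\}$. The score of $x$ is the position of its cell.

When $P$ is unknown, we estimate the ranks from unlabeled data.

**Merge.** Take independent unlabeled samples of sizes $k$ and $k+1$.

- Let $K_m(x)$ count the points of the first sample that $f_m$ places below $x$. Put $j(x)=1+\lfloor\sum_mw_mK_m(x)\rfloor$.
- Choose an anchor $g$. By default, $g=f_m$ with probability $w_m$.
- Let $B(x)$ be the set where $g$ exceeds its $j(x)$-th smallest value on the second sample. Apply Sort and call the resulting score $S_w$.

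### 3.2 Weight Optimization

The anchor may also depend on the query. Let $H$ be the least concave majorant of $\max_mJ_m$, which represents the ROC convex hull. Our objective is
$$\Phi(w)=\frac12\sum_mw_mA(f_m)+\frac12\mathbb E\,H(Z_w).\tag{3}$$

Labels enter (3) only through the functions $L_m(a)=\Pr(y=1,f_m>a)$, $a\in[-\infty,\infty)$. From the first $k=\lfloor n/2\rfloor$ of $n$ observations we estimate
$$\hat L_m(a)=\frac1k\sum_{i\le k}y_i\,\mathbb I\{f_m(x_i)>a\}.\tag{4}$$
For a calibrated model, $y_i$ may be replaced by $f_m(x_i)$, so no labels are needed.

**Algorithm 1: Anchored stacking**

1. **Estimate.** Let $a_{mj}$ be the $j$-th smallest value of $f_m$ on the first $k$ observations, with $a_{m0}=-\infty$. Put $\hat p_m=\hat L_m(-\infty)$ and
$$\hat J_{mj}=\frac{\hat L_m(a_{mj})-\hat p_m(1-j/k)}{\hat p_m(1-\hat p_m)},\qquad \hat A_m=\frac1k\sum_{j=1}^k\hat J_{mj},$$
with $0/0=0$. Let $\hat H$ be the least concave majorant of the points $(j/k,\hat J_{mj})$. Let $\hat Z_w$ be the weighted average of the empirical ranks.
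2. **Optimize.** Find $\hat w$ maximizing $\hat\Phi(w)=\frac12\sum_mw_m\hat A_m+\frac1{2k}\sum_{i\le k}\hat H(\hat Z_w(x_i))$. This is a linear program.
3. **Anchor.** Using one uniform random number for all $x$, round $\hat Z_{\hat w}(x)$ without bias to an adjacent vertex $(j/k,\hat J_{mj})$ of $\hat H$. Set $B(x)=\{f_m>a_{mj}\}$.
4. **Output.** Apply Sort with $k$ of the remaining points, and return its score $\hat S$.

## 4 Theoretical Analysis

**Assumption 1.** *The base models are trained on separate data, and $p\in[q,1-q]$ for some $q>0$.*

**Remark:** This assumption holds throughout. We condition on the base models and impose nothing on their form. Constants $C$ and $O(\cdot)$ depend only on $q$. Expectations include the randomness of the procedure.

### 4.1 Exact Diversity Decomposition

**Theorem 1.** *For every distribution and every $w$,*
$$\mathrm{AUC}(T_w)=\sum_mw_m\mathrm{AUC}(f_m)+\frac12\,\mathbb E\Big[J_w(Z_w)-\sum_mw_mJ_w(U_m)\Big].\tag{5}$$
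*The expected AUC of $S_w$ is within $C/\sqrt k$ of this value.*

*If $J_w$ is $\kappa$-concave for some $\kappa\ge0$, the last term of (5) is at least $\kappa D_w/4$, and*
$$\mathbb E\,\mathrm{AUC}(S_w)\ge\sum_mw_m\mathrm{AUC}(f_m)+\frac{\kappa}{48}\,(1-w^\top\rho w)-\frac Ck .\tag{6}$$
*No method can guarantee a larger constant than $1/2$ in (5) or $1/48$ in (6), even if it knows the distribution.*

**Remark:** The diversity term is a Jensen gap of the average ROC curve. The AUC of the ensemble is therefore determined by the individual curves and the unlabeled distribution.

Calibrated models always have concave curves. If their predictions have densities at most $b$, their quantile functions have slope at least $1/b$, so one may take $\kappa=4/b$. Any two such models with equal AUC and different rankings can be strictly improved without labels.

**Theorem 2.** *Let $\psi\in C^1([0,1]^2)$ have positive partial derivatives. There are two calibrated models with the same strictly concave ROC curve for which $\mathrm{AUC}(\psi(U_1,U_2))<1/2$.*

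**Remark:** In the proof, both predictions are the same affine function of their ranks. The theorem therefore covers every linear stack with two positive weights.

Ordinary averaging can also do well. If $Z_w$ has a continuous distribution function $F$, its gain over the average member is twice the diversity term of (5), plus $\int[F(Z_w)-\sum_mw_mF(U_m)]\,d\Delta$. The ROC curves do not determine this last term. Anchoring eliminates it at the cost of the factor two, and Theorem 1 shows that this cost is unavoidable in the worst case.

### 4.2 Asymptotic Optimality and Weight Consistency

**Theorem 3.**

*(i) $\Phi$ is concave. For each $w$ there is a comparison rule $T_w^H$ with $A(T_w^H)=\Phi(w)\ge A(T_w)$. In particular, $\max\Phi\ge\max_mA(f_m)$.*

*(ii) Algorithm 1 runs in polynomial time and satisfies*
$$\big|\mathbb EA(\hat S)-\max_w\Phi(w)\big|\le C\sqrt{\log M/n}.$$
*For calibrated models, this holds with $n$ unlabeled observations.*

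*(iii) For every $M$ and $n$, there are base models on which every procedure using $n$ labeled observations has worst-case shortfall at least $c\min\{1,\sqrt{\log M/n}\}$ from $\max\Phi$. Here $c>0$ is an absolute constant.*

*(iv) If $\eta$ is a nondecreasing function of $f_1$, and $J_1$ is $\kappa$-concave with $\kappa>0$, then*
$$\mathbb E\sum_m\hat w_m(1-\rho_{1m})\le C\kappa^{-1/2}(\log M/n)^{1/4}.$$

**Remark:** Let $\xi_n=1/2-\max\Phi$ be the optimal AUC risk in this family. The ratio of the expected risk of $\hat S$ to $\xi_n$ tends to one whenever $\log M=o(n\xi_n^2)$. For its own family of linear stacks, ELAM requires $M^3=o(n\xi_n^2)$ as well as Assumption 8.

In (iv), $\rho_{1m}=1$ exactly when $f_m$ is also correctly specified. For a fixed collection of models, the total weight on the incorrect ones therefore vanishes.

### 4.3 Optimality among All Combination Rules

Fix $P$ and the base models. Let $\mathcal N_\tau$ consist of the conditional probabilities $\tilde\eta$ with mean $p$ under which the curve of every $f_m$ is uniformly within $\tau$ of $J_m$. Put
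$$V_\tau=\inf_{\tilde\eta\in\mathcal N_\tau}\frac{\mathbb E|\tilde\eta(x)-\tilde\eta(x')|}{4p(1-p)} .$$

**Theorem 4.** *No procedure given only $P$ and $L_1,\dots,L_M$ can guarantee an expected value of $A$ larger than $V_0$ uniformly over $\mathcal N_0$.*

*Conversely, a polynomial-time procedure given only the estimates (4) and the unlabeled observations returns a score $S$ with*
$$\mathbb EA(S)\ge V_{\tau_n}-\tau_n,\qquad\tau_n=C\big(\log(Mn)/n\big)^{1/4}.$$
*Moreover, $V_\tau\ge\max\Phi-\tau$, and $V_\tau\to V_0$ as $\tau\to0$.*

**Remark:** For calibrated models, $P$ determines every $L_m$. Hence $1/2+V_0$ is the exact minimax AUC of unsupervised ensembling under arbitrary dependence, and it is approached in polynomial time. Theorems 1 and 3 give explicit lower bounds on it.

### 4.4 Diversity Compensates for Overfitting

Let $\mathcal D$ contain $n$ independent draws from each class. Let any learner map $\mathcal D$ to a score $f_{\mathcal D}$ without ties, and let $I$ be the mutual information between $\mathcal D$ and $f_{\mathcal D}$. Run the learner on three independent samples. Apply Merge with $k=n$ and equal weights to the first two outputs, using the third as anchor. Call the result $S$.

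**Theorem 5.** *If the mean curve $\mathbb EJ_{f_{\mathcal D}}$ is $\kappa$-concave with $0<\kappa\le1$, then*
$$\mathbb E\,\mathrm{AUC}(S)\ge\mathbb E\,\widehat{\mathrm{AUC}}_{\mathcal D}(f_{\mathcal D})-\frac{C(1+I)}{\kappa n},$$
*where $\widehat{\mathrm{AUC}}_{\mathcal D}$ is the empirical AUC on the training sample.*

**Remark:** The usual information bound on the optimism of a single run has order $\sqrt{I/n}$ (Xu & Raginsky, 2017). Theorem 5 requires no optimality of the learner and no noise condition on $\eta$. For example, any heuristic that chooses stacking weights in $\{0,1/n,\dots,1\}^M$ has $I\le M\log(n+1)$. Absorbing fluctuations in a variance term is an idea from squared-loss aggregation (Audibert, 2007; Lecué & Mendelson, 2009).

## 5 An Exact Example

Let $x=(s,t)$ be uniform on $[-1,1]^2$. Put $\ell(t)=(3t^2-1)/2$ and
$$2\eta-1=\tfrac1{20}(s+t)+\tfrac25\big(s\,\ell(t)+t\,\ell(s)\big).$$
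The models $f_1=\frac12+\frac s{40}$ and $f_2=\frac12+\frac t{40}$ are calibrated, with $J_1(z)=J_2(z)=z(1-z)/10$.

The population ELAM objective is strictly convex and symmetric in the two weights, and its gradient at zero is negative. Its minimizer therefore has equal positive weights and sorts on $r=s+t$.

The rank of $r$ is $W=\frac12+\frac r2-\frac{r|r|}8$, and $\mathbb E[sr|r|\mid t]=\frac14+\frac{t^2}2-\frac{t^4}{12}$. Hence $\mathbb E[sW]=7/60$ and $\mathbb E[s\ell(t)W]=-1/140$. Equations (1) and (5) give the following values.

| Method | AUC − 1/2 |
|---|---|
| Population ELAM stack | $1/84\approx0.0119$ |
| Either base model | $1/60\approx0.0167$ |
| Anchored ensemble, equal weights | $3/160\approx0.0188$ |

The surrogate minimizer does not minimize the AUC risk in its class, so Assumption 8 of the ELAM paper fails here.

## 6 Conclusion

Anchored comparisons give the AUC an exact diversity decomposition and make it concave in the ensemble weights. They provide guaranteed gains without labels and allow weight optimization without a surrogate.

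The results have three limits. They hold in expectation, and they concern base models that are not refitted on the aggregation sample. They also do not match the best linear stack on every distribution, since such a stack may exploit interactions that the individual ROC curves do not reveal.

## A Appendix

Since $|\varphi|\le1/q$, every curve $J_m$ is $(1/q)$-Lipschitz and vanishes at $0$ and $1$. The same holds for $H$ and for averages of curves. If such a function is $\kappa$-concave, then $\kappa\le2/q$.

### A.1 Lemmas

**Lemma 1.** *For the rule (2),*
$$A(T_B)=\frac12\int P\big(B(x)^c\big)\,d\Delta(x)+\frac12\int\Delta\big(B(x)\big)\,dP(x).$$

*Proof.* Insert (2) into (1). Integrate the first indicator in $x'$ and the second in $x$. ∎

The next lemma is a population version of the QuickSort argument of Ailon & Mohri (2008).

**Lemma 2.** *The score $S$ returned by Sort satisfies $|\mathbb EA(S)-A(T_B)|\le3/(q(k+3))$.*

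*Proof.* Condition on the coin, so that $T$ is $\{0,1\}$-valued. After $r$ splits, let $T_r$ compare different cells by position and use $T$ within a cell. Thus $T_0=T$.

If the next point is $z$, then $(T_{r+1}-T_r)(x,x')$ vanishes unless $x,x',z$ share a cell. In that case it equals
$$T(x,z)T(z,x')T(x',x)-T(x,x')T(x',z)T(z,x).$$
This changes sign when $x'$ and $z$ are exchanged, and both have law $P$. By (1), $\mathbb EA(T_r)=A(T)$ for all $r$.

Let $\pi_r$ be the sum of the squared cell masses. Splitting a cell of mass $a$ in proportions $\theta$ and $1-\theta$ lowers $\pi_r$ by $2a^2\theta(1-\theta)$. Given the cell, $\mathbb E\theta=1/2$. Also $\mathbb E\theta^2\le1/3$, because at most one of three points beats the other two.

The conditional expected decrease is therefore at least $\frac13\sum a^3\ge\pi_r^2/3$. Jensen's inequality gives $\mathbb E\pi_{r+1}\le\mathbb E\pi_r-(\mathbb E\pi_r)^2/3$, so $\mathbb E\pi_k\le3/(k+3)$. Finally, $S$ and $T_k$ differ only within cells, so $|A(S)-A(T_k)|\le\pi_k/q$. ∎

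**Lemma 3.** *Run Merge with a random anchor $g$ independent of its samples, and let $J=\mathbb EJ_g$. Then*
$$\mathbb EA(S_w)=\tfrac12\sum_mw_mA(f_m)+\tfrac12\mathbb EJ(Z_w)+O(k^{-1/2}).$$
*If $J$ is $\kappa$-concave with $\kappa\ge0$, then*
$$\mathbb EA(S_w)\ge\tfrac12\sum_mw_mA(f_m)+\tfrac12\int_0^1J+\frac{\kappa D_w}4-\frac Ck .$$

*Proof.* Let $\beta_1<\dots<\beta_{k+1}$ be the $g$-ranks of the second sample. They are uniform order statistics, independent of $g$ and of the first sample. We have $P(B(x)^c)=\beta_{j(x)}$ and $\Delta(B(x))=J_g(\beta_{j(x)})$.

Given $x$, the count $K_m(x)$ is binomial with parameters $k$ and $U_m(x)$. So $\beta_{j(x)}$ has mean $Z_w(x)+O(1/k)$ and variance $O(1/k)$. Lemmas 1 and 2 give
$$\mathbb EA(S_w)=\tfrac12\sum_mw_mA(f_m)+\tfrac12\mathbb EJ(\beta_{j(x)})+O(1/k).\tag{A.1}$$
The first claim follows because $J$ is Lipschitz.

For the second claim, put $b_j=\mathbb EJ(\beta_j)$. Let $s=\beta_{j-1}$, and let $d,d'$ be the next two spacings. Since the spacings are exchangeable,
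$$b_{j+1}-2b_j+b_{j-1}=\mathbb E\big[J(s+d+d')-J(s+d)-J(s+d')+J(s)\big]\le-\kappa\,\mathbb E[dd']=-\kappa',$$
where $\kappa'=\kappa/((k+2)(k+3))$.

Interpolate $b_j+\kappa'j^2/2$ linearly and then subtract $\kappa'u^2/2$. This extends $(b_j)$ to a $\kappa'$-concave function $b(u)$ on $[1,k+1]$ with Lipschitz constant $C/k$. Writing $\bar K=\sum_mw_mK_m$, we get
$$b_{j(x)}\ge\sum_mw_mb_{1+K_m}+\frac{\kappa'}2\sum_mw_m(K_m-\bar K)^2-\frac Ck .$$
Unconditionally, $K_m$ is uniform on $\{0,\dots,k\}$, so $\mathbb Eb_{1+K_m}=\int_0^1J$. By Jensen's inequality given $x$, the second sum has mean at least $k^2D_w$. Since $\kappa'k^2\ge\kappa-C/k$, the claim follows from (A.1). ∎

### A.2 Proof of Theorem 1

For $B(x)=\{U_m>Z_w(x)\}$, Lemma 1 gives $A(T_B)=\frac12\int Z_w\,d\Delta+\frac12\mathbb EJ_m(Z_w)$. Averaging over the anchor,
$$A(T_w)=\tfrac12\sum_mw_mA(f_m)+\tfrac12\mathbb EJ_w(Z_w).\tag{A.2}$$
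Each $U_l$ is uniform, so $\mathbb EJ_w(U_l)=\sum_mw_mA(f_m)$. This proves (5). Jensen's inequality for $J_w(t)+\kappa t^2/2$ bounds the diversity term below by $\kappa D_w/4$. The statements about $S_w$ are Lemma 3 with $J=J_w$.

For sharpness, let $h=1/r$ with an integer $r\ge2$. Give $x=(i,u)\in\{0,\dots,r\}\times[0,1]$ the density $(1-|u-ih|/h)_+$, and let $\eta=ih$. Put $f_1=u$. Put $f_2=2ih-u$ if $0<i<r$, and $f_2=u$ otherwise.

The pairs $(i,f_1)$ and $(i,f_2)$ have the same law. Both models are uniform and calibrated, so $p=1/2$, $J_m(t)=2t(1-t)$, $\kappa=4$ and $A(f_m)=1/3$. With equal weights, the diversity term equals
$$\kappa D_w/4=D_w=(1-h)h^2/6.$$

The distribution function of $\eta$ is $(i+\frac12)h$ on $(ih,(i+1)h)$. The largest value of $A$ over all rules is therefore
$$\mathbb E|\eta(x)-\eta(x')|=2h\sum_{i=0}^{r-1}(i+\tfrac12)h\big(1-(i+\tfrac12)h\big)=\frac13+\frac{h^2}6 .$$
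No rule gains more than $1/(1-h)$ times the gain of $T_w$. Let $h\to0$. ∎

### A.3 Proof of Theorem 2

Let $x=(u,v)$ be uniform on the unit square. Let $W$ be the rank of $\psi(u,v)$, which is a continuous function of $(u,v)$. If $\nabla\psi(0,0)=(a,b)$, computing the area of a sublevel set near the origin gives
$$W=(1+o(1))\frac{(au+bv)^2}{2ab}.$$
Hence $W(u,u)-W(u,0)-W(0,u)+W(0,0)=(1+o(1))u^2$, and $W$ is not additive.

It follows that $W^\circ=W-\mathbb E[W\mid u]-\mathbb E[W\mid v]+\frac12$ is nonzero in $L^2(P)$. It satisfies $|W^\circ|\le2$ and has conditional mean zero given either coordinate. For $0<\alpha\le1/4$, set
$$\eta=\tfrac12-\tfrac18W^\circ+\alpha(u+v-1).$$
The models $\frac12+\alpha(u-\frac12)$ and $\frac12+\alpha(v-\frac12)$ are calibrated, with common curve $2\alpha t(1-t)$. By (1),
$$A(\psi)=4\,\mathbb E[(\eta-\tfrac12)W]\le-\tfrac12\mathbb E(W^\circ)^2+4\alpha .$$
This is negative for small $\alpha$. ∎

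### A.4 Proof of Theorem 3

**(i)** Concavity holds because $H$ is concave and $Z_w$ is linear in $w$. Each point $(z,H(z))$ is a convex combination of at most two points $(t,J_m(t))$. At $z=Z_w(x)$, choose one of them with the corresponding probabilities, and let $B(x)=\{U_m>t\}$. Let $T_w^H$ be the mean of $T_B$. Lemma 1 gives $A(T_w^H)=\Phi(w)$. Since $H\ge J_w$, (A.2) gives $\Phi(w)\ge A(T_w)$.

**(ii)** Let $\hat P$ be the empirical law of the first $k$ points. Define
$$e=\max_m\sup_a\Big(|(\hat P-P)(f_m>a)|+|\hat L_m(a)-L_m(a)|\Big),\qquad e'=\sup_w|(\hat P-P)H(Z_w)|.$$
For each $m$, the supremum in $e$ runs over threshold indicators multiplied by fixed $[0,1]$-valued weights. This is true for both versions of (4). The VC bound and the bounded differences inequality give $\mathbb Ee\le C\sqrt{\log M/n}$. Symmetrization and contraction reduce $e'$ to a Rademacher average over $U_1,\dots,U_M$, so $\mathbb Ee'$ obeys the same bound. Note that $e\ge1/(2k)$, since there are no ties.

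Suppose $e\le q/2$. The set $B_{mj}=\{f_m>a_{mj}\}$ satisfies
$$|P(B_{mj}^c)-j/k|\le e,\qquad|\Delta(B_{mj})-\hat J_{mj}|\le Ce.\tag{A.3}$$
Since $J_m$ is Lipschitz, the linear interpolant of $(j/k,\hat J_{mj})_j$ is uniformly within $Ce$ of $J_m$. Taking maxima and concave majorants preserves this bound. Hence
$$\|\hat H-H\|_\infty\le Ce,\qquad|\hat A_m-A(f_m)|\le Ce,\qquad\|\hat Z_w-Z_w\|_\infty\le e .$$
It follows that $\sup_w|\hat\Phi(w)-\Phi(w)|\le C(e+e')$, and so
$$\max\Phi-\Phi(\hat w)\le C(e+e').\tag{A.4}$$

Now condition on the first $k$ observations. By Lemma 1, (A.3) and the unbiased rounding, the mean of $A(T_B)$ is
$$\tfrac12\int\hat Z_{\hat w}\,d\Delta+\tfrac12\int\hat H(\hat Z_{\hat w})\,dP+O(e)=\Phi(\hat w)+O(e).$$
This conclusion and (A.4) hold trivially when $e>q/2$, because $|A|\le1/2$. Apply Lemma 2 and take expectations.

**(iii)** Let $K=\min\{\lfloor\log_2M\rfloor,n\}$ and $\alpha=\frac12\sqrt{K/n}$. Let $x=(u,z)$ be uniform on $[0,1]\times\{1,\dots,K\}$. For $\sigma\in\{\pm1\}^K$, put
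$$f_\sigma=\sigma_z(u-\tfrac12),\qquad\eta_\sigma=\tfrac12+\alpha f_\sigma .$$
Take the $f_\sigma$ as base models, with repetitions if necessary. Under $\eta_\sigma$ we have $\max\Phi\ge A(f_\sigma)=\alpha/3$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $16n\alpha^2/(9K)=4/9$. By Pinsker's inequality, the total variation distance is below $1/2$. Under a uniform prior on $\sigma$, the posterior means $\mu_z$ therefore satisfy $\mathbb E\mu_z^2\le\mathbb E|\mu_z|\le1/2$.

The mid-rank $U_S$ of any score $S$ has mean $1/2$ and variance at most $1/12$. By Cauchy–Schwarz,
$$\mathbb EA(S)=4\alpha\,\mathbb E\big[\mu_z(u-\tfrac12)(U_S-\tfrac12)\big]\le\frac{\alpha}{3\sqrt2}.$$
The average shortfall is thus at least $\alpha/12$.

**(iv)** The Neyman–Pearson lemma gives $H=J_1$. Also $\varphi=-J_1'(U_1)$ almost surely. By $\kappa$-concavity,
$$\Phi(w)=\tfrac12\mathbb E\big[J_1(Z_w)-J_1'(U_1)Z_w\big]\le A(f_1)-\tfrac\kappa4\|Z_w-U_1\|_2^2 .$$
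Moreover,
$$\sum_mw_m(1-\rho_{1m})=12\,\mathbb E[(U_1-\tfrac12)(U_1-Z_w)]\le\sqrt{12}\,\|Z_w-U_1\|_2 .$$
Combine these with $\max\Phi\ge A(f_1)$, (A.4) and Jensen's inequality. ∎

### A.5 Proof of Theorem 4

All members of $\mathcal N_0$ give the same $P$ and $L_m$, so a procedure has the same output law under each of them. Its value under $\tilde\eta$ is at most the optimal value under $\tilde\eta$. This proves the first claim.

By Lemma 1, the value of the fixed rule $T_w^H$ under $\tilde\eta$ is an average of values of the base curves under $\tilde\eta$. The averaging weights do not depend on $\tilde\eta$. Hence $V_\tau\ge\Phi(w)-\tau$.

For the limit, take near-minimizers along a sequence $\tau\to0$. A subsequence converges weakly in $L^2(P)$, and its limit lies in $\mathcal N_0$. The functional defining $V_\tau$ is convex and continuous, hence weakly lower semicontinuous. Thus $\lim V_\tau\ge V_0$. The reverse inequality holds because $\mathcal N_0\subseteq\mathcal N_\tau$.

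The procedure is a switching subgradient method (Polyak, 1967). Let $\tau=c_0(\log(Mn)/n)^{1/4}$ with $c_0$ large. We may assume $\tau\le1$. Split the second half of the observations into $R=\lceil\tau^{-2}\rceil$ equal batches. Start at $\eta_0\equiv1/2$. At step $s=0,\dots,R-1$, proceed as follows, using a fresh batch.

- If the batch mean of $\eta_s\mathbb I\{f_m>a\}$ differs from $\hat L_m(a)$ by more than $4\tau$ for some $(m,a)$, let $g_s=\pm\mathbb I\{f_m>a\}$, with the sign of that difference.
- Otherwise call the step *feasible*, and let $g_s$ be the empirical mid-rank of $\eta_s$ minus $1/2$.
- Let $\eta_{s+1}$ be $\eta_s-\tau g_s$ clipped to $[0,1]$.

Return $\eta_s$ for a uniformly random feasible step, or a constant if there is none. Only polynomially many thresholds $a$ need checking.

By the concentration bounds used in A.4, with probability at least $1-1/n$ all batch means, all empirical mid-ranks and all $\hat L_m$ are uniformly accurate to within $\tau$. We work on this event.

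Put $r_s=\int(\eta_s-\eta)g_s\,dP$. Then
$$\|\eta_{s+1}-\eta\|_2^2\le\|\eta_s-\eta\|_2^2-2\tau r_s+\tau^2,$$
so $\sum_sr_s\le1/(8\tau)+R\tau/2\le R\tau$. Every infeasible step has $r_s\ge2\tau$. Feasible steps therefore exist, and their average $r_s$ is at most $\tau$.

At a feasible step, $|\int\eta_s\mathbb I\{f_m>a\}\,dP-L_m(a)|\le6\tau$ for all $m$ and $a$, including $a=-\infty$. Mixing $\eta_s$ with the constant $0$ or $1$ makes its mean exactly $p$ and moves it by at most $6\tau$ in $L^1(P)$. The result lies in $\mathcal N_{C\tau}$. If $W_s$ is the true mid-rank of $\eta_s$, then
$$\int\eta_s(W_s-\tfrac12)\,dP=\tfrac14\mathbb E|\eta_s(x)-\eta_s(x')|\ge p(1-p)V_{C\tau}-3\tau .$$
Consequently,
$$p(1-p)A(\eta_s)=\int\eta\,(W_s-\tfrac12)\,dP\ge p(1-p)V_{C\tau}-4\tau-r_s .$$
Average over the feasible steps. The exceptional event costs at most $1/n$. ∎

### A.6 Proof of Theorem 5

Fix two scores $f,g$ with ranks $U,V$, and let $d^2=\mathbb E(U-V)^2$. Put
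$$\zeta=(\widehat{\mathrm{AUC}}_{\mathcal D}-\mathrm{AUC})(f)-(\widehat{\mathrm{AUC}}_{\mathcal D}-\mathrm{AUC})(g).$$
We first show that, for every $t>0$,
$$\Pr\big\{|\zeta|>C(d\sqrt{t/n}+t/n)\big\}\le12e^{-t}.\tag{A.5}$$

Let $\Lambda$ be the interval between $U$ and $V$, let $\Lambda'$ be an independent copy, and put $\nu(z)=P(z\in\Lambda)$. If $\Lambda'$ meets $\Lambda$ and is no longer, its uniform endpoint $U'$ lies within $|\Lambda|$ of $\Lambda$. Given $\Lambda$, this has probability at most $3|\Lambda|$. By symmetry,
$$\int_0^1\nu(z)^2\,dz=\mathbb E|\Lambda\cap\Lambda'|\le6d^2 .$$

Let $G_f^\pm(z)=P^\pm(U\le z)$, and define $G_g^\pm$ likewise. These functions are $(1/q)$-Lipschitz, and $|G_f^\pm-G_g^\pm|\le\nu/q$. Thus $G_f^\pm(U)-G_g^\pm(V)$ has $L^2$ norm at most $Cd$ under $P$, and hence under $P^+$ and $P^-$.

With hats denoting empirical quantities,
$$(\widehat{\mathrm{AUC}}_{\mathcal D}-\mathrm{AUC})(f)=(\hat P^+-P^+)G_f^-(U)-(\hat P^--P^-)G_f^+(U)+(\hat P^+-P^+)(\hat G_f^--G_f^-)(U).$$
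For the first two terms, Bernstein's inequality bounds the difference between $f$ and $g$ by $C(d\sqrt{t/n}+t/n)$. For the third term, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat G_f^--G_f^-\|_\infty\le\sqrt{t/n}$. Hoeffding's inequality, conditionally on the negatives, then bounds this term by $Ct/n$. The same applies to $g$. Each of these six bounds fails with probability at most $2e^{-t}$, which proves (A.5).

Since $Cd\sqrt{t/n}\le\kappa d^2/16+4C^2t/(\kappa n)$, integrating (A.5) gives
$$\mathbb E\exp\{c\kappa n(\zeta-\kappa d^2/16)\}\le13$$
for some $c=c(q)>0$ and all fixed $f,g$.

Now let $f=f_{\mathcal D}$, and let $g$ be the second, independent output. The mutual information between $\mathcal D$ and $(f,g)$ is $I$. The Donsker–Varadhan inequality yields
$$\mathbb E\zeta\le\frac\kappa{16}\mathbb Ed^2+\frac{I+\log13}{c\kappa n}.$$
Because $g$ is independent of $\mathcal D$, we have $\mathbb E\zeta=\mathbb E\,\widehat{\mathrm{AUC}}_{\mathcal D}(f)-\mathbb E\,\mathrm{AUC}(f)$.

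Finally, apply Lemma 3 conditionally on $(f,g)$. Here $D_w=d^2/4$, and the mean curve of the anchor has integral $\mathbb EA(f)$. Taking expectations,
$$\mathbb E\,\mathrm{AUC}(S)\ge\mathbb E\,\mathrm{AUC}(f)+\frac\kappa{16}\mathbb Ed^2-\frac Cn .$$
Combining the last two displays cancels the terms in $\mathbb Ed^2$ and proves the theorem. ∎
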